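\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}

\begin{document}

\title[A Lyapunov functional for the KdV equation]{An explicit Lyapunov functional for the Korteweg--de Vries equation with weak damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Korteweg--de Vries equation on $(0,L)$ with $u(0,t)=u(L,t)=u_x(L,t)=0$, damped on a nonempty open set by the solution minus its mean over that set. Capistrano-Filho proved that solutions decay exponentially in $L^2$, uniformly on bounded sets of initial data. We give a short direct proof by writing down a quadratic Lyapunov functional. Apart from standard well-posedness, it uses only integration by parts and elementary inequalities. No compactness argument, Carleman estimate or unique continuation theorem is invoked. The proof also gives the decay rate $e^{-\gamma(1+R)}$ for data of norm at most $R$, where $\gamma$ depends only on $L$ and the damping set.
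\end{abstract}
\maketitle

\section{Introduction}

\subsection{Historical review}
The Korteweg--de Vries (KdV) equation goes back to the work of Boussinesq and of Korteweg and de Vries \cite{KdV} on long waves in a shallow channel. Its control theory was started by Russell and Zhang \cite{RuZh} on the circle, and by Rosier \cite{Rosier} for the boundary conditions considered here. Under these conditions energy escapes through the left endpoint. Rosier found, however, that for certain critical lengths the linearized equation has solutions which lose no energy at all. This led to the study of damping terms acting inside the interval.

\subsection{Motivation and setting of the problem}
Let $L>0$ and let $\omega\subset(0,L)$ be a nonempty open set. All functions are real valued, and $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and the inner product of $L^2(0,L)$. We consider the system
\begin{equation}\label{kdv}
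\begin{cases}
u_t+u_x+uu_x+u_{xxx}+Gu=0, & \text{in }(0,L)\times(0,\infty),\\
u(0,t)=u(L,t)=u_x(L,t)=0, & \text{in }(0,\infty),\\
u(x,0)=u_0(x), & \text{in }(0,L),
\end{cases}
\end{equation}
with the \emph{weak damping}
\[
Gu=1_\omega\Big(u-\frac1{|\omega|}\int_\omega u\,dx\Big).
\]
The operator $G$ is an orthogonal projection in $L^2(0,L)$. Multiplying the equation by $2u$ therefore gives, for classical solutions,
\begin{equation}\label{energy}
\frac{d}{dt}\|u\|^2=-u_x(0,t)^2-2\|Gu\|^2 .
\end{equation}
The right-hand side vanishes on many nonzero states, so \eqref{energy} alone gives no decay. This suggests the following question.

\medskip
\noindent\textbf{Lyapunov problem:} \textit{Is there an explicit correction of the energy whose time derivative controls the whole of $\|u\|^2$, for data in a ball of any given radius?}

\subsection{Previous results}
Perla Menzala, Vasconcellos and Zuazua \cite{MVZ} studied \eqref{kdv} with a damping $a(x)u$ in place of $Gu$. They obtained decay for large data when the damping is active near both endpoints. Pazoto removed this restriction, and Rosier and Zhang \cite{RoZh} treated more general nonlinearities.

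\medskip
\noindent\textbf{Theorem $\mathcal A$} \cite{Pazoto}: \textit{Let $a\in L^\infty(0,L)$ be nonnegative, with $a\ge a_0>0$ on $\omega$, and replace $Gu$ by $au$ in \eqref{kdv}. For each $R>0$ there are $C,k>0$ such that $\|u(t)\|\le Ce^{-kt}\|u_0\|$ whenever $\|u_0\|\le R$ and $t\ge0$.}
\medskip

Feedbacks with zero mean were used on the circle in \cite{RuZh,LRZ}, where they preserve the mass. Capistrano-Filho showed that such a feedback also suffices on an interval.

\medskip
\noindent\textbf{Theorem $\mathcal B$} \cite[Theorem 1.1]{CF}: \textit{The conclusion of Theorem $\mathcal A$ holds for system \eqref{kdv} itself.}
\medskip

The proofs of these theorems that we know all establish an observability inequality by contradiction. Compactness produces a limit solution on which the damping vanishes, and one must show that this solution is zero. If the amplitudes tend to zero, the limit equation is linear and Holmgren's theorem applies. Otherwise one needs a gain of regularity for the limit, as in \cite{Pazoto,RoZh}, and then unique continuation for the nonlinear equation. In \cite{CF} this last property is derived from the Carleman estimate of \cite{CPR}. The argument gives no value for $C$ or $k$.

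Constructive methods are available for the equation without internal damping. Krieger and Xiang \cite{KX} and Niu and Xiang \cite{NX} obtain quantitative estimates for the linearized equation or for small data. Closest in spirit to the present work, Balogoun, Marx and Astolfi \cite{BMA} build a strict Lyapunov functional for noncritical lengths and small data, using the Fredholm kernel of Coron and L\"u \cite{CL}.

\subsection{Main result and heuristic of the paper}
We solve the Lyapunov problem and obtain Theorem $\mathcal B$ in a quantitative form.

\begin{theorem}\label{main}
Let $L>0$ and let $\omega\subset(0,L)$ be nonempty and open. There is $\gamma=\gamma(L,\omega)>0$ such that, for every $R>0$ and every $u_0\in L^2(0,L)$ with $\|u_0\|\le R$, the solution of \eqref{kdv} satisfies
\begin{equation}\label{decay}
\|u(t)\|\le\sqrt3\,e^{-kt}\|u_0\|\quad\text{for all }t\ge0,\qquad k=e^{-\gamma(1+R)}.
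\end{equation}
\end{theorem}

The proof uses the nonlocal multiplier $(\K w)(x)=\int_0^LK(x,y)w(y)\,dy$, where
\begin{equation}\label{kernel}
K(x,y)=\frac{e^{\lambda(x+y)}-e^{\lambda|x-y|}}{6\lambda\mu}\,\sin\big(\mu|x-y|\big),\qquad \mu=\frac{\lambda}{\sqrt3}.
\end{equation}
This symmetric kernel has three useful properties.
\begin{itemize}
\item It solves $K_{xxx}+K_{yyy}=2e^{2\lambda x}\delta(x-y)$. Hence the dispersive term produces the positive quantity $\|e^{\lambda x}w\|^2$.
\item It vanishes at $x=0$. Hence the trace $u_{xx}(0,t)$, which \eqref{energy} does not control, never appears.
\item It satisfies $|K_x|\le\lambda^{-1}e^{\lambda(x+y)}$. Hence the terms $u_x+uu_x$ are absorbed for large $\lambda$, using only the bound $\|u\|\le R$.
\end{itemize}
We apply the multiplier after subtracting from $u$ a local mean $m(t)$ and cutting off inside $\omega$, so that the cutoff errors are controlled by $Gu$. Adding a multiple of $mx^2$ to the multiplier recovers $m$. This handles the region to the left of the cut, and a reflection handles the region to the right.

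Several of the underlying ideas are classical. Perturbing the energy by a small multiplier term is the method of Komornik and Zuazua \cite{KZ}. Third-order kernel equations with a Dirac mass on the diagonal occur in backstepping \cite{CC,CL}, and two-point functionals with a singularity on the diagonal occur in bilinear virial identities \cite{PV}. The weight $e^{\lambda x}$ was used for KdV by Kato \cite{Kato}. Absorbing lower-order terms by a large parameter is the mechanism behind Carleman estimates; see \cite{KPV} for such estimates with this weight. The reflection is the one used for unique continuation in \cite{RoZh,CF}. Our contribution is the closed-form kernel \eqref{kernel} and the functional built from it.

\subsection{Structure of the work}
Section \ref{sec:wp} recalls the standard existence theory, which allows us to compute with classical solutions. Theorem \ref{main} is proved in Section \ref{sec:stab}, and Section \ref{sec:com} contains some comments. The elementary properties of $K$ are checked in Appendix \ref{app}.

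\section{Well-posedness for the KdV equation}\label{sec:wp}

Nothing in this section is new.

\subsection{The linearized equation}
Let $Ay=-y'''-y'$, with domain
\[
\mathcal D(A)=\{y\in H^3(0,L):\ y(0)=y(L)=y'(L)=0\}.
\]
Let $X_T=C([0,T];L^2)\cap L^2(0,T;H^1_0)$, with norm $\sup_t\|y(t)\|+\|y_x\|_{L^2(0,T;L^2)}$. We call a solution \emph{classical} if it is continuous in time with values in $\mathcal D(A)$ and $C^1$ with values in $L^2$.

\begin{theorem}[Rosier {\cite[Sections 3 and 4]{Rosier}}]\label{linear}
The operator $A$ generates a contraction semigroup $S(t)$ on $L^2(0,L)$. There is $c_0=c_0(L)$ such that, for $0<T\le1$, $y_0\in L^2$ and $f\in L^1(0,T;L^2)$, the mild solution $y(t)=S(t)y_0+\int_0^tS(t-s)f(s)\,ds$ belongs to $X_T$ and
\[
\|y\|_{X_T}\le c_0\big(\|y_0\|+\|f\|_{L^1(0,T;L^2)}\big).
\]
\end{theorem}

By general semigroup theory \cite[Proposition 4.1.6]{CH}, $y$ is classical when $y_0\in\mathcal D(A)$ and $f\in W^{1,1}(0,T;L^2)$.

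\subsection{The nonlinear equation}

\begin{proposition}\label{wp}
For $u_0\in L^2(0,L)$, system \eqref{kdv} has a unique mild solution belonging to $X_T$ for all $T>0$. For each $t\geq0$ we have $\|u(t)\|\le\|u_0\|$, and the map $u_0\mapsto u(t)$ is continuous in $L^2$. If $u_0\in\mathcal D(A)$, then $u$ is classical and satisfies \eqref{energy}.
\end{proposition}

\begin{proof}
Put $F(y)=-yy_x-Gy$. Since $\|y\|_{L^\infty}^2\le\|y\|\|y_x\|$ on $H^1_0$, for $T\le1$ we have
\begin{equation}\label{F}
\|F(y)-F(z)\|_{L^1(0,T;L^2)}\le T^{1/4}\big(1+\|y\|_{X_T}+\|z\|_{X_T}\big)\|y-z\|_{X_T}.
\end{equation}
Together with Theorem \ref{linear}, applied on short intervals, this gives uniqueness. Let $\|u_0\|\le R$ and choose $T\le1$ with $c_0T^{1/4}(1+4c_0R)\le\frac12$. The contraction principle gives a solution in the ball of radius $2c_0R$ of $X_T$. Any two solutions $u,z$ on $[0,T']$, $T'\le T$, with norms at most $2c_0R$ satisfy
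\begin{equation}\label{lip}
\|u-z\|_{X_{T'}}\le2c_0\|u(0)-z(0)\|.
\end{equation}

If $u_0\in\mathcal D(A)$, then $u-u_0$ is the mild solution with datum $0$ and source $Au_0+F(u)$. By \eqref{F}, as $h\to0^+$,
\[
\|u-u_0\|_{X_h}\le c_0h\|Au_0+F(u_0)\|+O(h^{1/4})\|u-u_0\|_{X_h}.
\]
Thus $\|u(h)-u_0\|=O(h)$, and \eqref{lip} gives $\|u(\cdot+h)-u\|_{X_{T-h}}=O(h)$. It follows that $u\in H^1(0,T;H^1_0)$, so $F(u)\in H^1(0,T;L^2)$. Hence $u$ is classical and \eqref{energy} holds.

By density and \eqref{lip}, $\|u(t)\|\le\|u_0\|$ on $[0,T]$ for all data with $\|u_0\|\le R$. Since $T$ depends only on $L$ and $R$, the construction can be repeated indefinitely.
\end{proof}

\section{Stabilization of the KdV equation}\label{sec:stab}

Fix $R>0$. Fix also a function $\chi\in C^\infty([0,L])$, independent of $R$, such that
\[
\chi(0)=1,\qquad\chi(L)=0,\qquad\chi'\in C_c^\infty(\omega).
\]
In particular $\chi=1$ near $0$ and $\chi=0$ near $L$. Set
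\[
B=\sqrt L+\tfrac R2\big(1+\sqrt L\,\|\chi'\|\big),\qquad \lambda=1+3B\sqrt L,
\]
and let $\K$ be the bounded symmetric operator on $L^2(0,L)$ with kernel \eqref{kernel}. For $u\in L^2(0,L)$ define
\[
m=-(u,\chi'),\qquad v=u-m,\qquad w=\chi v,
\]
and the quadratic form
\begin{equation}\label{J}
J_\chi(u)=\tfrac12(w,\K w)-Lm\,(w,x^2).
\end{equation}

In this section $C$ and $C_1$ denote constants of the form $e^{c(1+R)}$, where $c>0$ depends only on $L$, $\omega$ and $\chi$. The value of $C$ may change from line to line. Since $B$ and $\lambda$ are affine in $R$, we have $B\le C$ and $e^{2\lambda L}\le C$. In particular $|J_\chi(u)|\le C\|u\|^2$.

Theorem \ref{main} will follow from the next inequality. It imposes no condition on $u_x$ at either endpoint, which is what allows us to reflect it.

\begin{proposition}\label{key}
Let $I$ be an interval and let $u\in C(I;H^3\cap H^1_0)\cap C^1(I;L^2)$ satisfy
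\[
u_t+u_x+uu_x+u_{xxx}=f,\qquad\|u(t)\|\le R\quad(t\in I).
\]
Then, with $D=\|f\|+\|Gu\|+|u_x(0,t)|$,
\begin{equation}\label{left}
\frac{d}{dt}J_\chi(u)\ge\frac13\big(\|\chi v\|^2+Lm^2\big)-CD\|u\|\qquad\text{on }I.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{wp} and density, we may assume that $u_0\in\mathcal D(A)$. Then \eqref{left} holds with $f=-Gu$, that is, with $D=2\|Gu\|+|u_x(0,t)|$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{diss}
\frac{d}{dt}\|u\|^2\le-\frac13D^2.
\end{equation}

The function $u(L-x,-t)$, $t\le0$, solves the KdV equation with source $-f(L-x,-t)$, and its $x$-derivative vanishes at $x=0$. Apply Proposition \ref{key} to it, with the set $L-\omega$ and the cutoff $\tilde\chi(x)=1-\chi(L-x)$. Since $\tilde\chi'(x)=\chi'(L-x)$, the reflection in $x$ leaves $m$, $B$ and $\lambda$ unchanged. In the original variables we obtain
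\begin{equation}\label{right}
-\frac{d}{dt}J_{\tilde\chi}\big(u(L-\cdot,t)\big)\ge\frac13\|(1-\chi)v\|^2-CD\|u\|.
\end{equation}

Let $Q(u)=J_\chi(u)-J_{\tilde\chi}(u(L-\cdot))$. From $u=\chi v+(1-\chi)v+m$ we get
\[
\|u\|^2\le3\big(\|\chi v\|^2+\|(1-\chi)v\|^2+Lm^2\big).
\]
Adding \eqref{left} and \eqref{right}, we find $C_1\ge1$ such that $|Q(u)|\le C_1\|u\|^2$ and
\[
\frac{d}{dt}Q(u)\ge\frac19\|u\|^2-C_1D\|u\|\ge\frac1{18}\|u\|^2-\frac92C_1^2D^2.
\]
Our Lyapunov functional is
\[
V(u)=\|u\|^2-\varepsilon Q(u),\qquad\varepsilon=\frac{2}{27C_1^2}.
\]
It satisfies $\frac12\|u\|^2\le V(u)\le\frac32\|u\|^2$ and, by \eqref{diss},
\[
\frac{d}{dt}V(u)\le-\frac{\varepsilon}{18}\|u\|^2\le-\frac{\varepsilon}{27}V(u).
\]
Therefore $\|u(t)\|\le\sqrt3\,e^{-\varepsilon t/54}\|u_0\|$. Finally, $\varepsilon/54=(27C_1)^{-2}\ge e^{-\gamma(1+R)}$ for some $\gamma$ independent of $R$, which proves \eqref{decay}.
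\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
\textbf{First part: the equation for $w$.}
On $\omega$ we have $u=\bar u+Gu$, where $\bar u$ is the mean of $u$ over $\omega$. Since $\int_\omega\chi'\,dx=-1$, this gives $m=\bar u-(Gu,\chi')$. Hence $v=Gu+(Gu,\chi')$ on $\omega$, and
\begin{equation}\label{local}
\|v\|_{L^2(\omega)}\le CD.
\end{equation}

Put $b=1+\frac12(u+m)$, so that $\|b\|\le B$. As $m$ does not depend on $x$, the equation reads
\[
u_t+v_{xxx}+(bv)_x=f,\qquad\text{with }v(0,t)=-m.
\]
Let $\psi\in H^3(0,L)$ vanish at $0$ and in a neighborhood of $L$. Integration by parts gives
\begin{equation}\label{weak}
(u_t,\psi)=(v,\psi''')+(bv,\psi')+(f,\psi)-u_x(0,t)\psi'(0)-m\psi''(0).
\end{equation}
Take first $\psi=-\chi'$, which is compactly supported in $\omega$. By \eqref{local},
\begin{equation}\label{mdot}
|m_t|\le CD.
\end{equation}
Take next $\psi=\chi\phi$, where $\phi\in H^3(0,L)$ and $\phi(0)=0$. Since $w_t=\chi(u_t-m_t)$, we obtain
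\begin{equation}\label{weq}
(w_t,\phi)=(w,\phi''')+(bw,\phi')-m\phi''(0)+r,
\end{equation}
where
\[
r=\big(v,\,3\chi'\phi''+3\chi''\phi'+\chi'''\phi+b\chi'\phi\big)+(f-m_t,\chi\phi)-u_x(0,t)\phi'(0).
\]
The first inner product in $r$ involves $v$ only on $\omega$. So \eqref{local}, \eqref{mdot} and the embedding $H^2(0,L)\subset C^1([0,L])$ give
\begin{equation}\label{rem}
|r|\le CD\|\phi\|_{H^2}.
\end{equation}

\smallskip
\noindent\textbf{Second part: the multiplier.}
At a fixed time, set
\[
\phi=\K w-Lmx^2,\qquad N=\|e^{\lambda x}w\|,\qquad M=\sqrt L\,|m|.
\]
By Lemma \ref{lem} below, $\phi\in H^3(0,L)$, $\phi(0)=0$ and $\|\phi\|_{H^2}\le C\|u\|$. The same lemma and the inequality $2\lambda x\le e^{\lambda x}$ give
\[
(w,\phi''')=N^2,\qquad-m\phi''(0)\ge2M^2-MN,\qquad|\phi'(x)|\le\frac{\sqrt L}{\lambda}e^{\lambda x}(N+M).
\]
By the last bound and the choice of $\lambda$,
\[
|(bw,\phi')|\le\frac{\sqrt L}{\lambda}\,\|b\|\,N(N+M)\le\frac13N(N+M).
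\]
Since $\K$ is symmetric, differentiating \eqref{J} gives
\[
\frac{d}{dt}J_\chi(u)=(w_t,\phi)-Lm_t\,(w,x^2).
\]
Inserting \eqref{mdot}--\eqref{rem} and the bounds above, we conclude that
\begin{align*}
\frac{d}{dt}J_\chi(u)&\ge\frac23N^2-\frac43MN+2M^2-CD\|u\|\\
&=\frac13N^2+\frac23M^2+\frac13(N-2M)^2-CD\|u\|.
\end{align*}
As $N\ge\|w\|=\|\chi v\|$ and $M^2=Lm^2$, this implies \eqref{left}.
\end{proof}

\section{Comments and extensions}\label{sec:com}

\subsection{Comments on the result}
The argument is the same for critical and noncritical lengths, and for small and large data. It works at each fixed time. It thereby bypasses the observability inequality on an arbitrary time interval and the unique continuation property used in \cite{CF}, and we do not reprove those two statements.

\subsection{A rate independent of the size of the data}
As observed in \cite{CF}, the dependence on $R$ can be moved from the rate to the prefactor. Let $k_1=e^{-2\gamma}$ be the rate for $R=1$. If $R>1$, then \eqref{decay} gives $\|u(t_0)\|\le1$ at the time $t_0=e^{\gamma(1+R)}\log(\sqrt3R)$. Applying Theorem \ref{main} from that time on, and using $\|u(t)\|\le\|u_0\|$ on $[0,t_0]$, we obtain
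\[
\|u(t)\|\le\sqrt3\,e^{k_1t_0}e^{-k_1t}\|u_0\|\qquad\text{for all }t\ge0.
\]

\subsection{The damping $a(x)u$}
The proof also gives Theorem $\mathcal A$. Let $a$ be as in that theorem. Proposition \ref{wp} holds with the same proof, the dissipation being now $u_x(0,t)^2+2(au,u)$. We apply Proposition \ref{key} with $f=-au$ and note that
\[
\|au\|^2+\|Gu\|^2\le\big(\|a\|_{L^\infty}+a_0^{-1}\big)(au,u).
\]
Thus \eqref{diss} holds with $\frac13$ replaced by a positive constant depending on $a$. Decreasing $\varepsilon$ accordingly yields \eqref{decay}, with $\gamma$ depending also on $a_0$ and $\|a\|_{L^\infty}$.

\appendix
\section{Properties of the kernel}\label{app}

\begin{lemma}\label{lem}
Let $\lambda\ge1$ and let $w\in H^1(0,L)$ satisfy $w(L)=0$. Put $p=\K w$ and $N=\|e^{\lambda x}w\|$. Then $p\in H^3(0,L)$, $p(0)=0$, and
\[
(w,p''')=N^2,\qquad|p'(x)|\le\frac{\sqrt L}{\lambda}e^{\lambda x}N,\qquad|p''(0)|\le\sqrt L\,N.
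\]
Moreover $\|p\|_{H^2}\le c\,e^{2\lambda L}\|w\|$, where $c$ depends only on $L$.
\end{lemma}

\begin{proof}
The kernel is continuous and symmetric, and
\begin{equation}\label{two}
3\lambda\mu\,K(x,y)=
\begin{cases}
e^{\lambda x}\sinh(\lambda y)\sin(\mu(x-y)), & y\le x,\\
e^{\lambda y}\sinh(\lambda x)\sin(\mu(y-x)), & y\ge x.
\end{cases}
\end{equation}
In particular $K(0,y)=0$, so $p(0)=0$. Below, derivatives of $K$ are taken pointwise, off the diagonal. By \eqref{two}, their jumps across the diagonal are
\begin{align*}
K_x(x,x^-)-K_x(x,x^+)&=\frac{2}{3\lambda}e^{\lambda x}\sinh(\lambda x)=\frac{e^{2\lambda x}-1}{3\lambda}=:j(x),\\
K_{xx}(x,x^-)-K_{xx}(x,x^+)&=\frac23e^{\lambda x}\big(\sinh(\lambda x)+\cosh(\lambda x)\big)=\frac23e^{2\lambda x}=j'(x).
\end{align*}
Splitting the integral defining $p$ at $y=x$ and differentiating, we get
\begin{gather*}
p'=\int_0^LK_xw\,dy,\qquad p''=jw+\int_0^LK_{xx}w\,dy,\\
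p'''=(jw)'+j'w+\int_0^LK_{xxx}w\,dy.
\end{gather*}
Thus $p\in H^3(0,L)$.

In the variables $\xi=x+y$ and $\eta=x-y$ we have
\[
\partial_x^3+\partial_y^3=2\partial_\xi\big(\partial_\xi^2+3\partial_\eta^2\big).
\]
This operator annihilates every function of $\eta$ alone. It also annihilates $e^{\lambda\xi}\sin(\mu\eta)$, because $\lambda^2=3\mu^2$. By \eqref{kernel}, $K_{xxx}+K_{yyy}=0$ off the diagonal. Since $K$ is symmetric, this says that $K_{xxx}$ is antisymmetric, and so $\iint K_{xxx}(x,y)w(x)w(y)\,dx\,dy=0$. Using $j(0)=w(L)=0$, we find
\[
(w,p''')=\int_0^L\big(w(jw)'+j'w^2\big)\,dx=\frac32\int_0^Lj'w^2\,dx=N^2.
\]

Finally, \eqref{two} gives
\[
|K_x|\le\frac{\lambda+\mu}{3\lambda\mu}e^{\lambda(x+y)}\le\frac1\lambda e^{\lambda(x+y)},\qquad
K_{xx}(0,y)=-\frac23e^{\lambda y}\cos(\mu y).
\]
The bounds on $p'(x)$ and $p''(0)$ follow, since $\int_0^Le^{\lambda y}|w|\,dy\le\sqrt L\,N$. The $H^2$ bound follows from $p(0)=0$, the bound on $p'$, and the formula for $p''$, in which $0\le j\le e^{2\lambda L}$ and
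\[
|K_{xx}|\le\frac{(\lambda+\mu)^2}{3\lambda\mu}e^{2\lambda L}\le2e^{2\lambda L}.\qedhere
\]
\end{proof}

\end{document}
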